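\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{cite}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{Profit Maximization in Bipartite Social Networks without Non-negativity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Profit Maximization without Non-negativity}
\institute{}
\maketitle

\begin{abstract}
In the profit maximization problem of Gu, Gao, Huang and Wu, an advertiser buys trials on marketing channels and earns the expected number of activated customers minus the cost. The objective is DR-submodular, but the $1/2$-approximation proposed for it assumes non-negativity, and advertising can lose money. We ask what fraction of the optimal profit can be guaranteed with no assumption on the sign. Let $T$ be the set of customers and $\Delta$ the largest audience of a channel. We give deterministic polynomial-time algorithms with approximation factors $\Delta+1+\epsilon$ and $\frac52\sqrt{|T|}$. Under standard complexity assumptions, the first is optimal up to a constant factor and the second has the optimal exponent. Earlier results give the factor $O(|T|)$ for general activation probabilities. The square root is specific to the model: if the probabilities may also depend on the customer, we obtain the factor $2\Delta+1+\epsilon$, but $|T|^{1-\epsilon}$ is NP-hard. The main tools are a concave relaxation and a rounding lemma for submodular functions of arbitrary sign.
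\end{abstract}

\section{Introduction}

The theory of non-monotone submodular maximization is mostly a theory of non-negative functions. For these, the double greedy algorithm obtains half of the optimum \cite{bfns}, and it extends to DR-submodular functions on the integer lattice \cite{sy,gu}. A typical source of non-monotone objectives, however, is a revenue minus a cost. Such a difference need not be non-negative.

Gu, Gao, Huang and Wu \cite{gu} introduced a problem of this kind in the bipartite influence model of Alon et al.\ \cite{agt}. Each marketing channel has an audience. A trial on the channel has a price, and it activates each member of the audience with a given probability. The goal is to maximize the expected number of activated customers minus the total price. Gu et al.\ prove that this profit is DR-submodular and apply their binary search double greedy algorithm. Its analysis discards the profit of running every channel at full capacity, which is legitimate only if that profit is non-negative. This condition fails as soon as one paid channel has a large enough capacity. Without it, double greedy can obtain an arbitrarily small fraction of the optimum, even with one customer (Example~\ref{ex:dg}).

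We therefore ask how well the problem can be approximated as it is defined, with arbitrary prices and capacities. It contains set packing, so the answer must depend on the network. It also has features that set packing lacks: good solutions may overlap heavily, and one strong trial may compete with any number of weak ones. We show that the approximability nevertheless has the same order as that of set packing, both in the largest audience size $\Delta$ and in the number of customers $|T|$.

Our results are the following.
\begin{itemize}
\item Profit maximization can be approximated within a factor $\Delta+1+\epsilon$ (Theorem~\ref{thm:delta}) and within a factor $\frac52\sqrt{|T|}$ (Theorem~\ref{thm:sqrt}). Neither factor depends on the prices, the probabilities, the capacities or the number of channels.
\item The hardness of set packing excludes the factors $\Delta/(12+\epsilon)$ and $|T|^{1/2-\epsilon}$, even if all probabilities equal any fixed $p\in(0,1]$ (Theorem~\ref{thm:hard}).
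\item If a trial may activate different customers with different probabilities, the factor $2\Delta+1+\epsilon$ is attainable, while $|T|^{1-\epsilon}$ is NP-hard. Thus the two versions of the model have different optimal exponents, $1/2$ and $1$.
\item We round fractional independent sets for an arbitrary submodular function, possibly negative and non-monotone, with a purely multiplicative loss (Lemma~\ref{lem:round}).
\end{itemize}

Section 2 discusses earlier work, and Section 3 collects notation and cited results. Section 4 defines the problem and proves the lower bounds. Section 5 presents and analyzes the two algorithms, and Section 6 concludes.

\section{Related Work}

For a monotone submodular revenue minus a linear cost, the standard guarantee is $1-1/e$ times the optimal solution's revenue, minus its whole cost \cite{svw,hfwk}. This bound is negative when margins are thin. Other guarantees depend on numerical properties of the instance, such as the margins in an optimal solution \cite{pass} or a notion of curvature \cite{ck}. Ours depend only on the network.

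Two lines of work are closest to this paper. When all probabilities equal $1$, the problem is maximum profit coverage. For fixed $\Delta$, Ashley et al.\ \cite{ashley} reduce it to weighted $\Delta$-set packing by assigning each covered customer to one channel. This gives a factor of about $\Delta/2$, and later work on set packing \cite{tz} applies as well. For that special case their constant is better than ours. The reduction does not extend to general probabilities, where many trials share the revenue from one customer.

Second, Barman et al.\ \cite{barman} and Gupta et al.\ \cite{gmm} give $O(d)$-approximations, even online in random order, for a linear value minus a separable convex cost of $d$ resources. For probabilities below $1$, our problem has this form with $d=|T|$: a trial with probability $p$ puts load $-\ln(1-p)$ on each customer it reaches, and a load $L$ costs $L-1+e^{-L}$. The resulting factor $O(|T|)$ is the best earlier bound we know in terms of $\Delta$ or $|T|$ for general probabilities. Our lower bounds adapt known reductions: the encoding of set packing by a profit function \cite{ashley,gmm}, and the encoding of independent set by packing constraints \cite{dgv}.

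For hard capacity constraints in which each item uses $k$ resources, $O(k)$-approximations are known \cite{bkns,parekh}. Treating the large items of a resource separately, as our relaxation does, is familiar from \cite{bkns}. Our rounding builds on the fractional local ratio method of Bar-Yehuda et al.\ \cite{bhnss}, and its backward recursion resembles the one of Ma et al.\ \cite{mrst} for network revenue management. Both concern linear objectives. Submodular objectives under such constraints have been handled by contention resolution \cite{cvz} and by two-phase stack algorithms \cite{lw,cq}. Those results assume non-negativity.

\section{Preliminaries}

An algorithm has \emph{approximation factor} $\rho\ge1$ if the value of its output is always at least $\OPT/\rho$. We write $[M]=\{1,\dots,M\}$, $A+j=A\cup\{j\}$ and $A-j=A\setminus\{j\}$. The indicator vector of $A$ is $\chi_A$, and $\chi_j=\chi_{\{j\}}$.

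A function $g:2^{[M]}\to\mathbb R$ is \emph{submodular} if $g(A+j)-g(A)\ge g(B+j)-g(B)$ whenever $A\subseteq B$ and $j\notin B$. If also $g(\emptyset)=0$, then $g(A\cup B)\le g(A)+g(B)$ for disjoint $A,B$. The \emph{multilinear extension} $\hat g(y)$ is the expected value of $g$ on a random set that contains each $j$ independently with probability $y_j$. It is affine in each coordinate. For submodular $g$, coupling the random sets gives
\begin{equation}\label{eq:dr}
\hat g(y+\chi_j)-\hat g(y)\le \hat g(y'+\chi_j)-\hat g(y')\qquad\text{if } y'\le y,\ y_j=0 .
\end{equation}

We use the following known results. A \emph{packing} is a subfamily of pairwise disjoint sets.
\begin{itemize}
\item[(F1)] \cite{los} Given non-empty subsets of an $m$-element set with positive weights, scan them in non-increasing order of $\text{weight}/\sqrt{\text{size}}$, and keep each set that is disjoint from those already kept. The result has at least $1/\sqrt m$ times the maximum weight of a packing.
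\item[(F2)] \cite{lst} Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every $\epsilon>0$ and all sufficiently large $k$, the maximum size of a packing of $k$-element sets cannot be approximated within $k/(12+\epsilon)$ in polynomial time.
\item[(F3)] \cite{zuck} For every $\epsilon>0$, it is NP-hard to approximate the maximum independent set of an $n$-vertex graph within $n^{1-\epsilon}$.
\end{itemize}
We also use the ellipsoid method \cite{gls} to maximize explicit smooth concave functions over explicit rational polytopes. For the programs below, it finds a rational feasible point within an additive error $\zeta$ of the maximum, in time polynomial in the input size and $\log(1/\zeta)$.

\section{Profit Maximization Problem}

The network is a bipartite graph $G=(S,T;E)$ between channels $S$ and customers $T$. The \emph{audience} $N(s)$ of a channel $s$ is its neighborhood, and $\Delta=\max_s|N(s)|$. Channel $s$ has a capacity $c(s)$ and a price $\delta_s\ge0$ per trial. Its $i$th trial activates each customer of $N(s)$ with probability $p_s^i$, independently of the other trials. As in \cite{gu}, we assume $p_s^1\ge\dots\ge p_s^{c(s)}$. All these numbers are rational and are listed in the input.

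\begin{definition}[Profit Maximization (PM) \cite{gu}]
Find an integer vector $\mathbf m$ with $0\le\mathbf m(s)\le c(s)$ for all $s\in S$ that maximizes
\[
\sum_{t\in T}\Big(1-\prod_{s:\,t\in N(s)}\ \prod_{i=1}^{\mathbf m(s)}(1-p_s^i)\Big)-\sum_{s\in S}\delta_s\,\mathbf m(s).
\]
In the edge-dependent version (EPM), $p_s^i$ is replaced by a number $p_{st}^i$ that may depend on $t$ and is non-increasing in $i$.
\end{definition}

It is convenient to select sets of trials. Let $U=\{(s,i):s\in S,\ 1\le i\le c(s)\}$. For $u=(s,i)$, put $N(u)=N(s)$ and $\delta_u=\delta_s$. We say that $u$ \emph{reaches} the customers in $N(u)$. Let $p_{ut}$ be the probability that $u$ activates $t$, which is $0$ for $t\notin N(u)$. In PM we have $p_{ut}=p_u:=p_s^i$ for all $t\in N(u)$. For $A\subseteq U$ define
\[
P_t(A)=1-\prod_{u\in A}(1-p_{ut}),\qquad f(A)=\sum_{t\in T}P_t(A)-\sum_{u\in A}\delta_u .
\]
Replacing the trials of a channel in $A$ by the same number of its first trials does not decrease $f$. Hence $\OPT=\max_{A\subseteq U}f(A)$, and every set $A$ yields a vector $\mathbf m$ of profit at least $f(A)$.

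Let $a_u=f(\{u\})$. For $u\in A$ we have $P_t(A)-P_t(A-u)=p_{ut}(1-P_t(A-u))$, so
\begin{equation}\label{eq:marg}
f(A)-f(A-u)=a_u-\sum_{t\in N(u)}p_{ut}\,P_t(A-u).
\end{equation}
In particular $f$ is submodular, and $f(A)\le\sum_{u\in A}a_u$, with equality if the audiences of the trials in $A$ are pairwise disjoint. Put $a^*=\max_u a_u$. If $a^*\le0$, the empty set is optimal. We assume from now on that $a^*>0$, and we note that $\OPT\ge a^*$.

\begin{example}\label{ex:dg}
For unit capacities, the main loop of the algorithm in \cite{gu} is randomized double greedy. Take one customer and $k+1$ channels, each with capacity $1$ and probability $1$. The first $k$ channels have price $1-\gamma$, where $0<\gamma<1/2$, and the last has price $1/2$. While nothing has been selected, each of the first $k$ channels has gain $\gamma$ for insertion and gain $1-\gamma$ for deletion. It is therefore selected with probability $\gamma$, and after that every channel is rejected. The expected profit is at most $\gamma+(1-\gamma)^k/2$, which can be arbitrarily small, whereas $\OPT=1/2$.
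\end{example}

The next theorem sets the targets for our algorithms.

\begin{theorem}\label{thm:hard}
Fix $0<\epsilon<1/2$ and a rational $p\in(0,1]$.
\begin{itemize}
\item[(a)] Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for all sufficiently large $\Delta$, PM cannot be approximated within $\Delta/(12+\epsilon)$ in polynomial time.
\item[(b)] It is NP-hard to approximate PM within $|T|^{1/2-\epsilon}$.
\item[(c)] It is NP-hard to approximate EPM within $|T|^{1-\epsilon}$.
\end{itemize}
Parts (a) and (b) hold even if all probabilities equal $p$.
\end{theorem}

We need one reduction for each version of the problem.

\begin{lemma}\label{lem:pack}
Given a family of non-empty subsets of $T$, create a channel $s$ with capacity $1$ for each set $N(s)$, with probability $p$ and price $\delta_s=p|N(s)|-p^2$. A packing of size $k$ has profit $p^2k$. From any $A\subseteq U$ one can compute a packing of size at least $f(A)/p^2$ in polynomial time.
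\end{lemma}
\begin{proof}
Every trial has $a_u=p^2$, which gives the first claim. If $u\in A$ shares a customer with another trial of $A$, then the right-hand side of (\ref{eq:marg}) is at most $p^2-p^2=0$. Deleting such trials one at a time leaves a packing of profit at least $f(A)$. \qed
\end{proof}

\begin{lemma}\label{lem:ind}
Given an $n$-vertex graph, let $\gamma=1/(2n^2)$. Create a customer and a channel with capacity $1$ for each vertex. Channel $v$ activates customer $v$ with probability $1$ and each neighbor of $v$ with probability $\gamma$. Its price is $1+\gamma\deg(v)-\gamma$. An independent set $I$ has profit at least $\gamma|I|/2$. From any $A\subseteq U$ one can compute an independent set of size at least $f(A)/\gamma$ in polynomial time.
\end{lemma}
\begin{proof}
Here $a_v=\gamma$ for all $v$. Add the vertices of $I$ one at a time. Just before $v$ is added, customer $v$ has activation probability $0$. Each neighbor of $v$ lies outside $I$, so its activation probability is at most $n\gamma$. By (\ref{eq:marg}), the gain is at least $\gamma-n^2\gamma^2=\gamma/2$.

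If $u,v\in A$ are adjacent, then $P_v(A-u)=1$, so deleting $u$ does not decrease the profit. Repeating this leaves an independent set $I$ with $f(A)\le f(I)\le\gamma|I|$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:hard}]
Part (a) follows from Lemma~\ref{lem:pack} and (F2). For (b), let $T$ consist of the vertices and edges of an $n$-vertex graph. For each vertex, form the set containing that vertex and its incident edges. The packings are then the independent sets, and $|T|\le n^2$. By Lemma~\ref{lem:pack}, the factor $|T|^{1/2-\epsilon}$ would give the factor $n^{1-2\epsilon}$ for independent set. For (c), Lemma~\ref{lem:ind} turns the factor $|T|^{1-\epsilon}$ into the factor $2n^{1-\epsilon}$. Both are NP-hard by (F3). \qed
\end{proof}

\section{Algorithms}

The usual concave bound $\min\{1,\sum_u p_{ut}x_u\}$ on the activation probability loses a constant fraction of the revenue, and this can be far more than the profit. Both algorithms use finer bounds, in which the error is attributed to the strongest trial at each customer.

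\begin{lemma}\label{lem:poisson}
Let $1\ge q_1\ge\dots\ge q_k\ge0$, $W=\sum_j q_j$ and $P=1-\prod_j(1-q_j)$. Then
\begin{itemize}
\item[(i)] $P\le q_1+1-e^{-(W-q_1)}$;
\item[(ii)] $P\le (1-e^{-\theta W})/\theta+\theta q_1^2/2$ for every $0<\theta\le2/3$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $W_j=q_1+\dots+q_j$. Then
\[
P=\sum_{j=1}^k q_j\prod_{i<j}(1-q_i)\le q_1+\sum_{j=2}^k q_je^{-W_{j-1}} .
\]
Let $j\ge2$. For $w\le W_j$ we have $w-q_1\le W_{j-1}$. Hence $q_je^{-W_{j-1}}\le\int_{W_{j-1}}^{W_j}e^{-(w-q_1)}\,dw$, and summing over $j$ proves (i).

Since $q_j\le W_{j-1}$, the midpoint of $[W_{j-1},W_j]$ is at most $\frac32W_{j-1}$. By convexity,
\[
\int_{W_{j-1}}^{W_j}e^{-\theta w}\,dw\ge q_je^{-3\theta W_{j-1}/2}\ge q_je^{-W_{j-1}} .
\]
Also $\int_0^{q_1}e^{-\theta w}\,dw\ge q_1-\theta q_1^2/2$. Adding these inequalities proves (ii). \qed
\end{proof}

\subsection{A Factor Linear in the Audience Size}

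This subsection treats PM and EPM together. Part (i) of Lemma~\ref{lem:poisson} suggests a relaxation in which every customer counts one unit of trials at full strength and discounts the rest exponentially. We use variables $x_u$ for $u\in U$ and $z_{ut}$ for $t\in N(u)$. In sums belonging to a customer $t$, the index $u$ ranges over the trials that reach $t$.
\begin{equation}\label{eq:relax}
\begin{aligned}
\max\quad&\Phi(x,z)=\sum_{t\in T}\Big[\sum_u p_{ut}z_{ut}+1-e^{-\sum_u p_{ut}(x_u-z_{ut})}\Big]-\sum_{u\in U}\delta_ux_u\\
\text{s.t.}\quad&0\le z_{ut}\le x_u\quad(u\in U,\ t\in N(u)),\\
&\sum_u z_{ut}\le1\quad(t\in T),\qquad x\in[0,1]^U .
\end{aligned}
\end{equation}
The function $\Phi$ is concave.

Given a feasible $(x,z)$, cut the interval $(0,x_u]$ of each trial $u$ at the points $z_{ut}$, $t\in N(u)$. This gives at most $\Delta+1$ non-empty half-open intervals, which we call the \emph{pieces} of $u$. A piece $j$ has a trial $u(j)$ and a length $y_j\in(0,1]$. It inherits an audience $N_j$, probabilities $p_{jt}$ and a price $\delta_j$ from $u(j)$. We say that $j$ \emph{reserves} $t\in N_j$ if it is contained in $(0,z_{u(j)t}]$, and we write $X_j$ for the set of customers it reserves. By construction,
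\begin{equation}\label{eq:pieces}
\sum_{j:\,u(j)=u}y_j=x_u,\qquad \sum_{j:\,u(j)=u,\ t\in X_j}y_j=z_{ut},\qquad \sum_{j:\,t\in X_j}y_j\le1 .
\end{equation}
Two distinct pieces \emph{conflict}, written $i\sim j$, if one reserves a customer that the other reaches. We write $j\not\sim A$ if $j$ conflicts with no piece of $A$. For a set $A$ of pieces, define
\[
g(A)=\sum_{t\in T}\Big[\sum_{j\in A:\,t\in X_j}p_{jt}+1-\prod_{j\in A:\,t\notin X_j}(1-p_{jt})\Big]-\sum_{j\in A}\delta_j .
\]

Algorithm 1 numbers the pieces $1,\dots,M$ and makes two passes over them. The backward pass computes a residual profit $r_j$ for each piece, and a vector $\xi\le y$ that retains the pieces with $r_j>0$. The forward pass selects a conflict-free set while keeping a potential from decreasing. For a vector $v$, let $v^{>j}$ be $v$ with its first $j$ coordinates set to zero. For $0\le j\le M$ and $A\subseteq[j]$, the potential $\Psi_j(A)$ is defined by
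\begin{equation}\label{eq:psi}
h_j(A)=\hat g(\chi_A+\xi^{>j})-\hat g(\xi^{>j}),\qquad
\Psi_j(A)=h_j(A)+\sum_{k>j,\ k\not\sim A}\xi_kr_k .
\end{equation}

\begin{algorithm}[htbp]
\caption{Reserve and Round}
\textbf{Input:} an instance of PM or EPM, and a rational $\eta\in(0,1)$
\begin{algorithmic}[1]
\STATE Find a feasible $(x,z)$ for (\ref{eq:relax}) within $\eta a^*$ of the maximum.
\STATE For each $t$, scan the trials reaching $t$ in non-increasing order of $p_{ut}$, and reset $z_{ut}\leftarrow\min\{x_u,\ 1-\sum_{v\text{ before }u}z_{vt}\}$. In PM, use one order $\prec$ of $U$ for all $t$.
\STATE Form the pieces, and number them $1,\dots,M$ as in Lemma~\ref{lem:order}.
\STATE $\xi\leftarrow\mathbf 0$, $A\leftarrow\emptyset$
\FOR{$j=M$ down to $1$}
\STATE $r_j\leftarrow \hat g(\xi+\chi_j)-\hat g(\xi)-\sum_{k>j,\ k\sim j}\xi_kr_k$
\STATE If $r_j>0$, set $\xi_j\leftarrow y_j$.
\ENDFOR
\FOR{$j=1$ to $M$}
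\STATE If $j\not\sim A$ and $\Psi_j(A+j)\ge\Psi_j(A)$, set $A\leftarrow A+j$.
\ENDFOR
\RETURN $\{u(j):j\in A\}$
\end{algorithmic}
\end{algorithm}

The first two lemmas show that passing to pieces loses almost nothing.

\begin{lemma}\label{lem:relax}
After line 2, $(x,z)$ is feasible and $\Phi(x,z)\ge(1-\eta)\OPT$.
\end{lemma}
\begin{proof}
Let $O$ be an optimal set, and put $x=\chi_O$. For each customer $t$ reached by $O$, put $z_{ut}=1$ for one trial $u\in O$ reaching $t$ with the largest $p_{ut}$. Set all other $z$-variables to zero. By Lemma~\ref{lem:poisson}(i), this feasible point has value at least $f(O)$. Thus line 1 finds a point of value at least $\OPT-\eta a^*\ge(1-\eta)\OPT$.

For fixed $x$, line 2 maximizes $Z=\sum_u p_{ut}z_{ut}$ over the feasible choices for customer $t$. With $W=\sum_u p_{ut}x_u$, the term of $t$ in $\Phi$ is $Z+1-e^{-(W-Z)}$. This is non-decreasing for $Z\le W$, so line 2 does not decrease $\Phi$. \qed
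\end{proof}

\begin{lemma}\label{lem:surr}
The function $g$ is submodular, $g(\emptyset)=0$, and $\hat g(y)\ge\Phi(x,z)$. If $A$ is conflict-free, then $g(A)=f(\{u(j):j\in A\})$.
\end{lemma}
\begin{proof}
The function $g$ is a sum of a linear function and functions of the same form as $P_t$. So it is submodular and vanishes on $\emptyset$. By independence,
\begin{equation}\label{eq:ghat}
\hat g(y)=\sum_{t\in T}\Big[\sum_{j:\,t\in X_j}p_{jt}y_j+1-\prod_{j:\,t\notin X_j}(1-p_{jt}y_j)\Big]-\sum_j\delta_jy_j .
\end{equation}
This is at least $\Phi(x,z)$ by (\ref{eq:pieces}) and the inequality $1-w\le e^{-w}$.

Of two pieces of one trial $u$, the left one ends at a cut point $z_{ut}$. It therefore reserves $t$, and the two pieces conflict. Hence the pieces of a conflict-free set $A$ belong to distinct trials. Moreover, each customer is either reserved by no piece of $A$, or reserved by one piece and reached by no other. In both cases, its term in $g(A)$ equals its activation probability. \qed
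\end{proof}

A piece that reserves a customer may conflict with pieces of arbitrarily large total length. In a suitable order, however, only a bounded length of them comes earlier.

\begin{lemma}\label{lem:order}
Let $d=\Delta$ for PM and $d=2\Delta$ for EPM. The pieces can be numbered in polynomial time so that
\begin{equation}\label{eq:order}
\sum_{i<j,\ i\sim j}y_i\le d\qquad\text{for every } j .
\end{equation}
\end{lemma}
\begin{proof}
By (\ref{eq:pieces}), every piece $j$ satisfies
\begin{equation}\label{eq:out}
\sum_{i:\,X_i\cap N_j\ne\emptyset}y_i\le\sum_{t\in N_j}\ \sum_{i:\,t\in X_i}y_i\le\Delta .
\end{equation}

For PM, order the pieces by the order $\prec$ of their trials, and from left to right within a trial. By (\ref{eq:out}), it suffices to show that $i<j$ and $i\sim j$ imply $X_i\cap N_j\ne\emptyset$. For pieces of one trial, this was shown in the proof of Lemma~\ref{lem:surr}. Now let $u(i)\prec u(j)$. The only case to consider is a conflict caused by some $t\in X_j\cap N_i$. Then $z_{u(j)t}>0$, so the unit of customer $t$ had not been used up when line 2 reached $u(j)$. Hence $z_{u(i)t}=x_{u(i)}$, and every piece of $u(i)$ reserves $t$. Thus $t\in X_i\cap N_j$.

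For EPM we use the averaging argument of \cite{bhnss}. For any non-empty set $Q$ of pieces, the definition of a conflict and (\ref{eq:out}) give
\[
\sum_{j\in Q}y_j\sum_{i\in Q,\ i\sim j}y_i\ \le\ 2\sum_{j\in Q}y_j\sum_{i:\,X_i\cap N_j\ne\emptyset}y_i\ \le\ 2\Delta\sum_{j\in Q}y_j .
\]
So some $j\in Q$ has $\sum_{i\in Q,\,i\sim j}y_i\le2\Delta$. Start with all pieces, place such a $j$ last, and repeat on the remaining ones. \qed
\end{proof}

We now analyze the two passes. The next lemma uses nothing about $g$ except submodularity and $g(\emptyset)=0$.

\begin{lemma}\label{lem:round}
Let $g:2^{[M]}\to\mathbb R$ be submodular with $g(\emptyset)=0$, let $\sim$ be the adjacency relation of a graph on $[M]$, and let $y\in[0,1]^M$ satisfy (\ref{eq:order}). Then lines 4--11 of Algorithm 1 produce an independent set $A$ with
\[
g(A)\ge\frac{\hat g(y)}{d+1}.
\]
\end{lemma}
\begin{proof}
The set $A$ is independent by the test in line 10. The backward pass ensures that $\xi\le y$ and that, for every $j$,
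\begin{equation}\label{eq:r}
\xi_jr_j\ge\max\{0,\ y_jr_j\},\qquad h_j(\{j\})=r_j+\sum_{k>j,\ k\sim j}\xi_kr_k .
\end{equation}
Put $R=\sum_j\xi_jr_j$. We show that $\hat g(y)\le(d+1)R$ and that $g(A)\ge R$.

For the first inequality, raise the coordinates of $y$ from zero in the order $M,\dots,1$. Applying (\ref{eq:dr}), then (\ref{eq:r}) and (\ref{eq:order}), we obtain
\begin{align*}
\hat g(y)&=\sum_j y_j\big[\hat g(y^{>j}+\chi_j)-\hat g(y^{>j})\big]\ \le\ \sum_j y_j\,h_j(\{j\})\\
&=\sum_j y_jr_j+\sum_k\xi_kr_k\sum_{j<k,\ j\sim k}y_j\ \le\ R+dR .
\end{align*}

For the second inequality, let $A_j$ be the selected set after step $j$ of the forward pass, with $A_0=\emptyset$. By (\ref{eq:psi}), $\Psi_0(A_0)=R$ and $\Psi_M(A_M)=g(A_M)$. It therefore suffices to prove $\Psi_j(A_j)\ge\Psi_{j-1}(A_{j-1})$ for each $j$. Write $B=A_{j-1}$. Since $\hat g$ is affine in coordinate $j$,
\begin{equation}\label{eq:step}
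h_{j-1}(B)=(1-\xi_j)\,h_j(B)+\xi_j\big[h_j(B+j)-h_j(\{j\})\big].
\end{equation}

\textbf{Case 1:} $j$ has a neighbor in $B$. Then $A_j=B$. The function $h_j$ is an average of submodular functions on $2^{[j]}$, and $h_j(\emptyset)=0$. So the bracket in (\ref{eq:step}) is at most $h_j(B)$, which gives $h_{j-1}(B)\le h_j(B)$. The sums in $\Psi_{j-1}(B)$ and $\Psi_j(B)$ have the same terms. Hence $\Psi_{j-1}(B)\le\Psi_j(B)$.

\textbf{Case 2:} $j\not\sim B$. Put $Y=\sum_{k>j,\ k\not\sim B}\xi_kr_k$. By (\ref{eq:step}) and (\ref{eq:r}),
\begin{align*}
\Psi_{j-1}(B)&=h_{j-1}(B)+\xi_jr_j+Y\\
&=(1-\xi_j)\big[h_j(B)+Y\big]+\xi_j\Big[h_j(B+j)+Y-\sum_{k>j,\ k\sim j}\xi_kr_k\Big]\\
&\le(1-\xi_j)\,\Psi_j(B)+\xi_j\,\Psi_j(B+j).
\end{align*}
The last step holds because all terms $\xi_kr_k$ are non-negative, and adding $j$ to $B$ removes from $Y$ only terms with $k\sim j$. Line 10 chooses the larger of $\Psi_j(B)$ and $\Psi_j(B+j)$, so $\Psi_j(A_j)\ge\Psi_{j-1}(B)$. \qed
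\end{proof}

\begin{theorem}\label{thm:delta}
For every rational $\epsilon\in(0,1)$, Algorithm 1 with $\eta=\epsilon/(2\Delta+1+\epsilon)$ has approximation factor $\Delta+1+\epsilon$ for PM and $2\Delta+1+\epsilon$ for EPM. It is deterministic, and its running time is polynomial in the encoding length of the instance and of $\epsilon$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:relax}--\ref{lem:round}, the profit of the output is
\[
g(A)\ge\frac{\hat g(y)}{d+1}\ge\frac{\Phi(x,z)}{d+1}\ge\frac{(1-\eta)\OPT}{d+1}\ge\frac{\OPT}{d+1+\epsilon},
\]
where the last step uses $d\le2\Delta$.

There are $M\le(\Delta+1)|U|$ pieces. The two passes evaluate $\hat g$ at $O(M)$ points, and formula (\ref{eq:ghat}) gives its exact value at any point. If $D$ is a common denominator of the data and of $y$, then the numbers computed in the passes have denominators dividing $D^{O(M)}$. By (\ref{eq:r}), $|r_j|\le2^M\max_k|h_k(\{k\})|$. So all these numbers have polynomial length. \qed
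\end{proof}

\begin{remark}
For PM, the analysis of (\ref{eq:relax}) is tight up to an additive $2$ when $\Delta-1$ is a prime power. Apply Lemma~\ref{lem:pack} with $p=1$ to the lines of a projective plane of order $\Delta-1$, the standard gap example for set packing. Then $\OPT=1$, while $x_u=z_{ut}=1/\Delta$ has value $\Delta-1+1/\Delta$.
\end{remark}

\subsection{A Factor of Order $\sqrt{|T|}$}

Audiences may be as large as $T$, and then Theorem~\ref{thm:delta} gives only a linear factor. By Theorem~\ref{thm:hard}(c), a better exponent must use the fact that in PM a trial has one probability for its whole audience. Algorithm 2 compares three candidates: a single trial, a packing, and a rounded solution of the concave program with objective
\[
\Lambda(x)=\Phi(x,\mathbf 0)=\sum_{t\in T}\big(1-e^{-\sum_u p_{ut}x_u}\big)-\sum_{u\in U}\delta_ux_u .
\]
The inequality $1-w\le e^{-w}$ gives
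\[
\Lambda(x)\le\hat f(x)=\sum_{t\in T}\Big(1-\prod_{u}(1-p_{ut}x_u)\Big)-\sum_{u\in U}\delta_ux_u .
\]

\begin{algorithm}[htbp]
\caption{Best of Three}
\textbf{Input:} an instance of PM
\begin{algorithmic}[1]
\STATE If $|T|\le3$, return the solution of Theorem~\ref{thm:delta} with $\epsilon=1/10$.
\STATE $A_0\leftarrow\{u\}$ for a trial with $a_u=a^*$.
\STATE $A_1\leftarrow$ the trials chosen by (F1) among those with $a_u>0$, using the sets $N(u)$ and the weights $a_u$.
\STATE Find $x\in[0,1]^U$ within $a^*/10$ of the maximum of $\Lambda$.
\STATE Set each $x_u$ in turn to whichever of $0$ and $1$ gives the larger $\hat f(x)$. Let $A_2$ be the resulting set.
\RETURN the most profitable of $A_0,A_1,A_2$
\end{algorithmic}
\end{algorithm}

For the analysis, let $|T|\ge4$ and fix an optimal set $O$. Split it into the \emph{strong} trials $O_1=\{u\in O:p_u^2>a^*\}$ and the \emph{weak} trials $O_2=O\setminus O_1$. Strong trials cannot afford to share even one customer. For weak trials, the error term in Lemma~\ref{lem:poisson}(ii) is small compared with $a^*$.

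\begin{lemma}\label{lem:strong}
$f(O_1)\le\sqrt{|T|}\,f(A_1)$.
\end{lemma}
\begin{proof}
Suppose that distinct $u,v\in O_1$ reach a common customer $t$. Then $P_t(O-u)\ge p_v$, and (\ref{eq:marg}) gives $f(O)-f(O-u)\le a^*-p_up_v<0$. This contradicts the optimality of $O$. So the audiences of $O_1$ are pairwise disjoint, and $f(O_1)=\sum_{u\in O_1}a_u$. Likewise $f(A_1)=\sum_{u\in A_1}a_u$. The claim follows from (F1), applied to the packing $\{u\in O_1:a_u>0\}$. \qed
\end{proof}

\begin{lemma}\label{lem:weak}
For every $0<\theta\le2/3$,
\[
f(O_2)\le\frac{f(A_2)+a^*/10}{\theta}+\frac{\theta\,|T|\,a^*}{2}.
\]
\end{lemma}
\begin{proof}
At each customer reached by $O_2$, apply Lemma~\ref{lem:poisson}(ii) to the trials of $O_2$ that reach it. The largest of their probabilities satisfies $q_1^2\le a^*$. Summing over the customers and subtracting the prices gives
\[
f(O_2)\le\frac{\Lambda(\theta\chi_{O_2})}{\theta}+\frac{\theta\,|T|\,a^*}{2}.
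\]
Let $x$ be the point found in line 4. Line 5 does not decrease $\hat f$, because $\hat f$ is affine in each coordinate. Hence $f(A_2)\ge\hat f(x)\ge\Lambda(x)\ge\Lambda(\theta\chi_{O_2})-a^*/10$. \qed
\end{proof}

\begin{theorem}\label{thm:sqrt}
Algorithm 2 is a deterministic polynomial-time algorithm for PM with approximation factor $\frac52\sqrt{|T|}$.
\end{theorem}
\begin{proof}
If $|T|\le3$, the factor is at most $|T|+1.1\le\frac52\sqrt{|T|}$. Otherwise let $V$ be the profit of the output, so that $V\ge\max\{a^*,f(A_1),f(A_2)\}$. Take $\theta=4/(3\sqrt{|T|})\le2/3$. By submodularity and Lemmas~\ref{lem:strong} and~\ref{lem:weak},
\[
\OPT\le f(O_1)+f(O_2)\le\Big(1+\frac{11}{10}\cdot\frac34+\frac23\Big)\sqrt{|T|}\;V\le\frac52\sqrt{|T|}\;V .
\]
The algorithm sorts the trials by $a_u^2/|N(u)|$, solves one concave program, and evaluates $\hat f$ at $O(|U|)$ points. It therefore runs in polynomial time. \qed
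\end{proof}

\section{Conclusions}

With no assumption on the sign of the profit, the best polynomial-time approximation factor for the problem of \cite{gu} is $\Theta(\Delta)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In terms of the number of customers, the optimal exponent is $1/2$ unless $\mathrm P=\mathrm{NP}$, and it rises to $1$ when the probabilities depend on the edges. We have not determined the leading constant in $\Theta(\Delta)$, which lies between $1/12$ and $1$. Improving the upper bound requires going beyond the relaxation (\ref{eq:relax}). It would be interesting to know whether general probabilities admit the same constant as weighted set packing.

\begin{thebibliography}{99}

\bibitem{agt} Alon, N., Gamzu, I., Tennenholtz, M.: Optimizing budget allocation among channels and influencers. In: WWW (2012)

\bibitem{ashley} Ashley, M., Berger-Wolf, T., Berman, P., Chaovalitwongse, W., DasGupta, B., Kao, M.-Y.: On approximating four covering and packing problems. J. Comput. Syst. Sci. 75 (2009). arXiv:1102.1006

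\bibitem{bkns} Bansal, N., Korula, N., Nagarajan, V., Srinivasan, A.: Solving packing integer programs via randomized rounding with alterations. Theory Comput. 8 (2012)

\bibitem{bhnss} Bar-Yehuda, R., Halld\'orsson, M.M., Naor, J., Shachnai, H., Shapira, I.: Scheduling split intervals. SIAM J. Comput. 36 (2006)

\bibitem{barman} Barman, S., Umboh, S., Chawla, S., Malec, D.: Secretary problems with convex costs. In: ICALP (2012)

\bibitem{bfns} Buchbinder, N., Feldman, M., Naor, J., Schwartz, R.: A tight linear time (1/2)-approximation for unconstrained submodular maximization. SIAM J. Comput. 44 (2015)

\bibitem{cq} Chekuri, C., Quanrud, K.: Independent sets in elimination graphs with a submodular objective. arXiv:2307.02022 (2023)

\bibitem{cvz} Chekuri, C., Vondr\'ak, J., Zenklusen, R.: Submodular function maximization via the multilinear relaxation and contention resolution schemes. SIAM J. Comput. 43 (2014)

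\bibitem{ck} Chen, Y., Kuhnle, A.: Curvature beyond positivity: greedy guarantees for arbitrary submodular functions. arXiv:2605.07902 (2026)

\bibitem{dgv} Dean, B.C., Goemans, M.X., Vondr\'ak, J.: Adaptivity and approximation for stochastic packing problems. In: SODA (2005)

\bibitem{pass} Feige, U., Immorlica, N., Mirrokni, V.S., Nazerzadeh, H.: PASS approximation: a framework for analyzing and designing heuristics. Algorithmica 66 (2013)

\bibitem{gls} Gr\"otschel, M., Lov\'asz, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)

\bibitem{gu} Gu, S., Gao, C., Huang, J., Wu, W.: Profit maximization in social networks and non-monotone DR-submodular maximization. arXiv:2212.06646 (2022)

\bibitem{gmm} Gupta, A., Mehta, R., Molinaro, M.: Maximizing profit with convex costs in the random-order model. In: ICALP (2018). arXiv:1804.08172

\bibitem{hfwk} Harshaw, C., Feldman, M., Ward, J., Karbasi, A.: Submodular maximization beyond non-negativity: guarantees, fast algorithms, and applications. In: ICML (2019)

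\bibitem{lst} Lee, E., Svensson, O., Thiery, T.: Asymptotically optimal hardness for $k$-set packing and $k$-matroid intersection. In: STOC (2025). arXiv:2409.17831

\bibitem{los} Lehmann, D., O'Callaghan, L.I., Shoham, Y.: Truth revelation in approximately efficient combinatorial auctions. J. ACM 49 (2002)

\bibitem{lw} Levin, R., Wajc, D.: Streaming submodular matching meets the primal-dual method. In: SODA (2021)

\bibitem{mrst} Ma, Y., Rusmevichientong, P., Sumida, M., Topaloglu, H.: An approximation algorithm for network revenue management under nonstationary arrivals. Oper. Res. 68 (2020)

\bibitem{parekh} Parekh, O.: Iterative packing for demand and hypergraph matching. In: IPCO (2011)

\bibitem{sy} Soma, T., Yoshida, Y.: Non-monotone DR-submodular function maximization. In: AAAI (2017)

\bibitem{svw} Sviridenko, M., Vondr\'ak, J., Ward, J.: Optimal approximation for submodular and supermodular optimization with bounded curvature. Math. Oper. Res. 42 (2017)

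\bibitem{tz} Taziki, M., Zenklusen, R.: Improved approximation for weighted $k$-set packing via a simple two-phase approach. arXiv:2611.20724 (2026)

\bibitem{zuck} Zuckerman, D.: Linear degree extractors and the inapproximability of max clique and chromatic number. Theory Comput. 3 (2007)

\end{thebibliography}
\end{document}
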